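# Phantom Tasks: Model-Protected Multi-Task Learning at the Privacy Cost of One Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning (MTL), the model returned to one task reveals information about the others. Liang et al. proposed to limit this leakage by adding a fresh Wishart matrix to the covariance of the models in every iteration and dividing the privacy budget among the iterations. A Wishart matrix is the covariance of a set of random fictitious tasks. We ask what happens if these phantom tasks are enrolled once and the enlarged problem is solved exactly, with no further noise. We prove that, in the worst case, the solution reveals exactly as much about the participation of a task as a single release of the noisy covariance does. Both are equivalent to distinguishing one gamma random variable from its translate. The result holds for all convex losses, without smoothness or strong convexity, and for a class of regularizers that includes the trace norm and the group-$\ell_1$ norm. One observing task suffices to approach the bound. For smooth convex losses, $m$ tasks and $d$ features, we obtain a low-rank estimator with excess objective of order $\sqrt d/(m\epsilon)$ per task. The corresponding rate of Liang et al. is $(d\log d/(\sqrt m\,\epsilon))^{4/9}$.

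## 1 Introduction

Multi-task learning (MTL) fits the models of several related tasks in one optimization problem, so that each task can borrow from the others. As a side effect, the model returned to one participant carries information about the rest. Liang et al. [1] introduced model-protected MTL (MP-MTL) to control this leakage. Their algorithms run proximal gradient descent on a model matrix $W\in\mathbb R^{d\times m}$ and add a fresh Wishart matrix to $WW^{\rm T}$ in each iteration. More iterations require more noise, so much of their analysis concerns how to divide the privacy budget and when to stop.

A Wishart matrix equals $GG^{\rm T}$ for a Gaussian matrix $G$. The perturbed covariance $WW^{\rm T}+GG^{\rm T}$ is therefore the exact covariance of the wider matrix $[W,G]$. We call the columns of $G$ *phantom tasks*. This reading suggests a question that, to our knowledge, has not been asked.

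> If the phantom tasks are drawn once, and the enlarged MTL problem is solved to optimality without further noise, how much does the solution leak?

One would expect it to leak more than a single iteration does. In a single iteration the models are fixed before the noise is drawn. At the optimum, every model has adapted to the noise and to every other task. Composition theorems do not apply, because the noise is reused.

We show that the worst-case leakage is the same. The proof gives the protected task a weight $t\ge0$ and computes the likelihood ratio of the solution as a function of $t$. The feedback among the tasks appears as a Jacobian determinant, which is a polynomial in $t$. Convexity forces its roots to be real and no smaller than the weight at which the Wishart density is cut off. Since the likelihood ratio has mean one for every $t$, it follows that the ratio is a conditional expectation of the likelihood ratio of a shifted gamma variable.

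Our contributions are the following.

- We determine the exact worst-case privacy of MTL with phantom tasks under the addition or removal of any number of tasks. It equals the privacy of one covariance release (Theorems 1 and 2).
- We show that $O(d+\log(1/\delta))$ phantom tasks give $(\epsilon,\delta)$ model protection for the trace norm. For the group-$\ell_1$ norm, $O(\log(1/\delta))$ suffice in every dimension (Corollary 1).
- We give utility bounds that need no budget allocation, early stopping, spectral gap or strong convexity (Theorem 3).
- We show that convexity of the losses can be dropped exactly when the smallest number of phantom tasks in our framework is used (Proposition 2).

Section 2 reviews related works, and Section 3 states the problem. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. The proofs are in the supplemental materials. The paper is theoretical and reports no experiments.

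## 2 Related Works

### 2.1 Private MTL Approaches

Model protection is joint differential privacy [2] with a task as the unit of privacy. It is usually proved through the billboard lemma [3]: one shows that a shared object is private and that each output depends only on that object and the recipient's own data. We use this lemma too.

Jointly private solvers are known for separable convex programs [4], matrix completion [5], [6] and mean-regularized MTL [7]. As in [1], the iterative solvers in these works add new noise in each round and pay for the rounds by composition.

### 2.2 Objective Perturbation

**Linear perturbation.** Perturbing an objective once and releasing its minimizer is due to Chaudhuri et al. [8]. We borrow their change of variables, and we pass to nonsmooth penalties by approximation, as Kifer et al. [9] do.

The sharpest analysis that we know is that of Redberg et al. [10], which requires smooth losses and added strong convexity. For generalized linear losses, it exceeds the Gaussian-mechanism lower bound by a factor of two in $\delta$ and a shift in $\epsilon$. For general losses, it has a term proportional to the dimension. In trace-norm MTL the shared variable has dimension $d(d+1)/2$, and one task can contribute a Hessian of rank $d$. Our bound nevertheless has no gap to the single-release lower bound.

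**Recent variants.** Cortild and Cartis [11] use a Wishart matrix as a random quadratic form in record-level empirical risk minimization. Their noise level grows with the smoothness and the Hessian rank of the loss. Watkins and Arora [12] analyze finitely many gradient steps on a linearly perturbed objective. Neither work addresses joint privacy.

### 2.3 Private Release of the Covariance Matrix

Dwork et al. [13] release a covariance matrix with Gaussian noise. Sheffet [14] proved that one release with Wishart noise is $(\epsilon,\delta)$-private if there are enough degrees of freedom, and he described the noise as appended random samples. His mechanism is the special case of ours in which the models cannot react to the noise.

Jiang et al. [15] claimed that $d+1$ degrees of freedom give $(\epsilon,0)$-privacy, and the privacy proof in [1] follows theirs. The claim is known to fail, because neighboring inputs give different supports; see [16]. We do not use it. Theorem 2 gives the correct guarantee for that noise.

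## 3 Preliminaries and the Proposed Problem

We divide the $d$ features into blocks of equal size $b$. The choice $b=d$ gives low-rank learning, and $b=1$ gives group-sparse learning.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbb S$ | symmetric block-diagonal $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(A^{\rm T}B)$ |
| $\mathcal C$ | positive definite matrices in $\mathbb S$ |
| $\Pi(A)$ | block-diagonal part of $A$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\lVert W\rVert_{(b)}$ | sum of the trace norms of the row blocks of $W$ |
| $u_+^n$ | $u^n$ if $u>0$, and $0$ otherwise (also when $n=0$) |

Thus $\|\cdot\|_{(d)}$ is the trace norm and $\|\cdot\|_{(1)}$ is the $\ell_{2,1}$ norm.

Fix a radius $K>0$. Task $i$ is described by its loss $\mathcal L_i:\mathbb R^d\to(-\infty,\infty]$, which may depend on the task's dataset in any way. We assume that $\mathcal L_i$ is convex, lower semicontinuous, and finite somewhere on the ball $\|w\|\le K$.

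We use regularizers of the variational form familiar from multi-task feature learning [17].

**Definition 1 (Shared-representation regularizer).** Let $\psi:\mathbb S\to[0,\infty]$ be convex, lower semicontinuous and finite somewhere on $\mathcal C$, with $\psi(D)\to\infty$ as $\|D\|\to\infty$. For a matrix $W$ with $d$ rows and any number of columns, set
$$g(W)=\inf_{D\in\mathcal C}\ \{\operatorname{tr}(W^{\rm T}D^{-1}W)+\psi(D)\}.$$

The penalty $\psi(D)=\lambda^2\operatorname{tr}(D)/4$, restricted to $D\succeq0$, gives $g=\lambda\|\cdot\|_{(b)}$. This covers both regularizers of [1]. A multiple of $\operatorname{tr}(D^{p/(2-p)})$ gives the $p$-th power of the Schatten $p$-norm for $1\le p<2$. Indicators of compact convex sets that meet $\mathcal C$ are also allowed. The radius and the regularizer are chosen independently of the data.

The next definition is the single-round case of [1, Definition 6].

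**Definition 2 (MP-MTL).** An algorithm with outputs $\hat w_1,\dots,\hat w_m$ is $(\epsilon,\delta)$-MP-MTL if the following holds for every $i$. For any two inputs that differ only in $\mathcal L_i$, the laws $Q,Q'$ of $(\hat w_j)_{j\ne i}$ satisfy $Q(\mathcal A)\le e^\epsilon Q'(\mathcal A)+\delta$ for all Borel sets $\mathcal A$.

To compare mechanisms exactly, we use dominating pairs [18].

**Definition 3 (Domination).** For $\gamma>0$, let $\mathrm{HS}_\gamma(Q\|P)=\sup_{\mathcal A}\{Q(\mathcal A)-\gamma P(\mathcal A)\}$. A pair $(P,Q)$ is *dominated* by $(P',Q')$ if, for all $\gamma>0$,
$$\mathrm{HS}_\gamma(Q\|P)\le \mathrm{HS}_\gamma(Q'\|P')\quad\text{and}\quad \mathrm{HS}_\gamma(P\|Q)\le \mathrm{HS}_\gamma(P'\|Q').$$

**Definition 4 (Gamma pair).** Let $n\ge0$ be an integer, and let $Y$ have density $y^ne^{-y}/n!$ on $(0,\infty)$. The pair $\mathcal G_{n,s}$ consists of the laws of $Y$ and $Y+s$. Its likelihood ratio is
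$$R_s(y)=e^s(1-s/y)_+^n .$$

Our problem is to find the best dominating pair for the exact solution of an MTL problem that contains phantom tasks.

## 4 Methodology

We describe the framework and its instantiations first, and then state the privacy and utility results.

### 4.1 The General Framework

**Algorithm 1 (MTL with phantom tasks).**

*Input:* losses $\mathcal L_1,\dots,\mathcal L_m$, radius $K$, regularizer $g$, an integer $n\ge0$ and a number $a>0$.

1. Set $\nu=b+1+2n$ and $\sigma^2=K^2/(2a)$.
2. Draw $G\in\mathbb R^{d\times\nu}$ with independent $N(0,\sigma^2)$ entries, and keep it secret.
3. Compute $\widehat W=\arg\min\{\sum_i\mathcal L_i(w_i)+g([W,G]) : \|w_i\|\le K\text{ for all }i\}$.
4. Send $\hat w_i$ to task $i$.

The matrix $E=\Pi(GG^{\rm T})$ has independent Wishart blocks. Its density on $\mathcal C$ is
$$p(E)\propto\det(E)^n\exp\{-\operatorname{tr}(E)/(2\sigma^2)\}.\tag{1}$$
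For $b=d$ and $n=0$, this is the noise that the low-rank estimator of [1] uses in one iteration with budget $a$.

For $\Omega\in\mathcal C$, define
$$h_i(\Omega)=\min_{\|w\|\le K}\{\mathcal L_i(w)+w^{\rm T}\Omega w\},$$
and let $w_i(\Omega)$ be the minimizer. Minimizing over $W$ before $D=\Omega^{-1}$ in Step 3 gives $\hat w_i=w_i(\widehat\Omega)$, where
$$\widehat\Omega=\arg\min_{\Omega\in\mathcal C}\Big\{\langle E,\Omega\rangle+\psi(\Omega^{-1})+\sum_ih_i(\Omega)\Big\}.\tag{2}$$
The minimizer exists and is unique by Lemma 2. We call $\widehat\Omega$ the *shared matrix*. All our privacy guarantees remain valid if it is published.

**Remark 1.** The curator needs access to the losses, whereas the curator of [1] collects only models. For least squares, the statistics $X_i^{\rm T}X_i$ and $X_i^{\rm T}y_i$ suffice. The solver's intermediate iterates must stay hidden, since two covariances perturbed by the same $E$ have a noiseless difference.

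### 4.2 Instantiations of the Framework

The fixed phantom columns of Algorithm 1 smooth the norm $\|\cdot\|_{(b)}$, so it no longer produces exact low-rank or group-sparse patterns. We restore this property by giving the phantom tasks losses of their own.

Suppose that each $\mathcal L_i$ is convex with an $L$-Lipschitz gradient, and set $\eta=1/(2L)$. With $*$ denoting the convex conjugate, define
$$\widetilde{\mathcal L}_i=\Big(\mathcal L_i^*-\frac\eta2\|\cdot\|^2\Big)^*,\qquad \mathcal L_i^K(w)=\min_{\|c\|\le K}\Big\{\widetilde{\mathcal L}_i(c)+\frac1{2\eta}\|w-c\|^2\Big\}.$$
The loss $\mathcal L_i^K$ takes the place of norm clipping.

**Algorithm 2 (Low-rank estimator for $b=d$; group-sparse estimator for $b=1$).**

*Input:* smooth losses, $K$, $n$, $a$ and a regularization parameter $\lambda'>0$.

1. Draw $G$ as in Algorithm 1.
2. Compute $(\widehat W,\widehat V)=\arg\min_{W,V}\ \sum_i\mathcal L_i^K(w_i)+\frac1{2\eta}\|V-G\|_F^2+\lambda'\|[W,V]\|_{(b)}$.
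3. Send $\hat w_i$ to task $i$.

Step 2 is an ordinary regularized MTL problem with $m+\nu$ tasks.

**Proposition 1.**

1. The function $\widetilde{\mathcal L}_i$ is finite and convex. Moreover $\mathcal L_i^K(w)\ge\mathcal L_i(w)$, with equality if $\|w-\eta\nabla\mathcal L_i(w)\|\le K$.
2. Run Algorithm 1 with the losses $\widetilde{\mathcal L}_i$ and with $\psi(D)=\lambda'^2\operatorname{tr}(D-2\eta I)/4$, restricted to $D\succeq2\eta I$. Let $\widehat C$ be its model matrix and $\widehat\Omega$ its shared matrix. Then Algorithm 2 returns $\widehat W=M\widehat C$, where
$$M=I-2\eta\widehat\Omega=\big(I-\eta\lambda'\Sigma^{-1/2}\big)_+,\qquad\Sigma=\Pi(\widehat C\widehat C^{\rm T})+E .$$
Also, $\hat c_i=\hat w_i-\eta\nabla\mathcal L_i^K(\hat w_i)$.

Here $(\cdot)_+$ sets negative eigenvalues to zero, so $M$ has the form of the projection matrices of [1]. Thus Algorithm 2 computes a fixed point of their iteration for the losses $\mathcal L_i^K$, with the noise held fixed.

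### 4.3 Privacy Guarantees

Our main result is the following.

**Theorem 1 (Exact solution).** Consider Algorithm 1, and let $J$ be any set of $k\ge1$ tasks. Let $Q$ be the law of $\widehat\Omega$, and let $P$ be its law when the tasks in $J$ are removed. Then $(P,Q)$ is dominated by $\mathcal G_{n,ka}$. The same holds for the joint law of $\widehat\Omega$ and the models of all tasks outside $J$, in both Algorithm 1 and Algorithm 2.

The bound depends only on $n$ and $ka$. The next theorem shows that it is the exact cost of one covariance release and that it cannot be improved.

**Theorem 2 (Tightness).**

1. Let $W$ be a fixed matrix with columns of norm at most $K$. The laws of $\Pi(WW^{\rm T})+E$ without and with $k$ given columns form a pair dominated by $\mathcal G_{n,ka}$. All the inequalities in Definition 3 are equalities if these columns equal $Ke_1$.
2. Consider Algorithm 1 with $g=\lambda\|\cdot\|_{(b)}$ and $\lambda>0$. There is a sequence of least-squares problems with $k+1$ tasks for which the following holds. Every divergence $\mathrm{HS}_\gamma$, in either direction, between the laws of the last task's model without and with the other $k$ tasks converges to the corresponding divergence of $\mathcal G_{n,ka}$.

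We now pass from the removal of a task to its replacement, as Definition 2 requires.

**Corollary 1 (Model protection).**

1. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\Lambda=\log(3/\delta)$. Algorithms 1 and 2 are $(\epsilon,\delta)$-MP-MTL when
$$n=\max\{b,\lceil16\Lambda\rceil\},\qquad a=\frac\epsilon8\sqrt{n/\Lambda}.\tag{3}$$
2. If $n=0$, both algorithms are $(0,1-e^{-a})$-MP-MTL. For Algorithm 1 with $g=\lambda\|\cdot\|_{(b)}$, no smaller $\delta$ is valid for any $\epsilon$.
3. Suppose that each task is secretly and independently included in (2) with probability $q<1$, and that every task receives $w_i(\widehat\Omega)$. This algorithm is $(\epsilon,0)$-MP-MTL with $\epsilon=\log(1+qe^a/(1-q))$.

**Remark 2.** Inexact solvers can be handled as in [19]. Suppose that the computed shared matrix is within $\zeta$ of $\widehat\Omega$ in Frobenius norm. Add isotropic Gaussian noise of standard deviation $s$ on $\mathbb S$, and compute each model from the result and the task's own loss. The output is within total variation distance $\zeta/s$ of the output that an exact solver would give. Hence $\delta$ increases by at most $(1+e^\epsilon)\zeta/s$.

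### 4.4 Utility Analyses

We measure utility by the non-private objective
$$F(W)=\sum_i\mathcal L_i(w_i)+\lambda\|W\|_{(b)},\qquad\lambda>0.$$
For a failure probability $\beta\in(0,1)$, set
$$\rho=\sigma^2\Big(\sqrt\nu+\sqrt b+\sqrt{2\log(d/\beta)}\Big)^2 .$$
Under (3), we have $\nu\le4n$ and $\sigma^2=4K^2\sqrt{\Lambda/n}/\epsilon$. Therefore
$$\rho=O\Big(\frac{K^2}\epsilon\big(\sqrt{b\Lambda}+\Lambda+\log(d/\beta)\big)\Big).$$
For $b=d$, the leading term has the order of the spectral error of one Gaussian covariance release [13].

**Theorem 3 (Utility).** With probability at least $1-\beta$, the following bounds hold.

**Convex losses.** Algorithm 1 with $g=\lambda\|\cdot\|_{(b)}$ satisfies
$$F(\widehat W)\le F(W)+\lambda d\sqrt\rho$$
for every $W$ with columns of norm at most $K$.

**Smooth convex losses.** Algorithm 2 with $\lambda'=\sqrt{\lambda^2+4L^2\rho}$ satisfies
$$F(\widehat W)\le F(W)+(\lambda'-\lambda)\|W\|_{(b)}\le F(W)+\frac{2L^2\rho}{\lambda}\|W\|_{(b)}$$
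for every $W$ such that $\|w_i-\eta\nabla\mathcal L_i(w_i)\|\le K$ for all $i$.

To compare with [1], take $\lambda$ of order at least $LK\sqrt m$, as is done there. Suppose also that $W$ has columns of norm at most $K$, and that it has rank $r$ (for $b=d$) or $r$ nonzero rows (for $b=1$). Then $\|W\|_{(b)}\le K\sqrt{rm}$, and the excess objective per task is $O(L\rho\sqrt r/m)$.

**Table 2. Error per task for smooth losses.** Factors depending on $K,L,r,\delta,\beta$ are omitted.

| Method | Low rank | Group sparse |
|---|---|---|
| [1], convex, accelerated | $\big(\frac{d\log d}{\sqrt m\,\epsilon}\big)^{4/9}$ | $\big(\frac{\log d}{m\epsilon}\big)^{4/9}$ |
| [1], strongly convex, accelerated | $\frac{d\log d}{\sqrt m\,\epsilon}$ | $\frac{\log d}{m\epsilon}$ |
| Algorithm 2, convex | $\frac{\sqrt d}{m\epsilon}$ | $\frac{\log d}{m\epsilon}$ |

The first two rows are quoted from [1], where they are stated for the average loss and derived from bounds on the regularized objective. The assumptions differ somewhat. We require the gradient step at the comparator to lie in the ball of radius $K$. The analysis in [1] requires this of the comparator itself, together with gap or threshold conditions in every iteration.

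### 4.5 The Role of Convexity

**Proposition 2.** Drop the assumption that the losses in Algorithm 1 are convex.

1. If $n=0$, then $\widehat\Omega$ is almost surely unique, and the conclusion of Theorem 1 for $\widehat\Omega$ remains true.
2. For every $n\ge1$ and $a>0$, that conclusion fails for some loss, already when $d=m=1$.

## 5 Conclusions

When the curator can solve the MTL problem internally, the privacy budget need not be divided among iterations. One draw of phantom tasks hides the participation of a task in the exact solution as well as it does in a single covariance release. This holds for all convex losses and all shared-representation regularizers.

Our characterization is exact for the addition or removal of tasks. For replacement, we obtain the optimal $\delta$ when $n=0$. When $n\ge1$, we use a two-step bound that may lose a factor of two in $\epsilon$. The exact replacement guarantee remains open, as does a comparable guarantee for protocols in which the tasks see the iterates.

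# Supplemental Materials

## Appendix A: Standard Facts

**Property 1.** The divergence $\mathrm{HS}_\gamma$ does not increase when the same measurable map is applied to both laws. On a metric space, it is the supremum of $\int f\,dQ-\gamma\int f\,dP$ over continuous $f$ with values in $[0,1]$. It is therefore lower semicontinuous under weak convergence. If $Q$ has density $Z$ with respect to $P$, then
$$\mathrm{HS}_\gamma(Q\|P)=\mathbb E_P(Z-\gamma)_+,\qquad\mathrm{HS}_\gamma(P\|Q)=\mathbb E_P(1-\gamma Z)_+ .$$

**Property 2** (Rademacher's theorem and the area formula [20]). A locally Lipschitz map $T$ from an open subset of $\mathbb R^N$ to $\mathbb R^N$ is differentiable almost everywhere. If $T$ is injective, then
$$\int_{T(\mathcal A)}p=\int_{\mathcal A}(p\circ T)\,|\det\nabla T|$$
for Borel sets $\mathcal A$ and Borel functions $p\ge0$.

**Property 3** [21]. If $E\sim W_b(\nu,\sigma^2I)$ and $\nu\ge b$, then $1/(E^{-1})_{11}\sim\sigma^2\chi^2_{\nu-b+1}$.

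**Property 4** [22], [23]. Let $x>0$ and let $Y$ be as in Definition 4. Each of the events
$$Y\ge n+1+\sqrt{2(n+1)x}+x,\qquad Y\le n+1-\sqrt{2(n+1)x}$$
has probability at most $e^{-x}$. A $b\times\nu$ standard Gaussian matrix has spectral norm above $\sqrt\nu+\sqrt b+\sqrt{2x}$ with probability at most $e^{-x}$.

## Appendix B: Lemmas for the Privacy Analysis

**Lemma 1.** The function $h_i$ is concave and bounded below on $\mathcal C$, and $D\mapsto h_i(D^{-1})$ is convex. Its gradient is $\nabla h_i(\Omega)=\Pi(w_i(\Omega)w_i(\Omega)^{\rm T})$, which is locally Lipschitz.

*Proof.* The function $h_i$ is a minimum of affine functions, so it is concave. It is at least the minimum of $\mathcal L_i$ on the ball, which is finite. The map $(w,D)\mapsto w^{\rm T}D^{-1}w$ is jointly convex, and partial minimization preserves convexity.

Let $w=w_i(\Omega)$ and $w'=w_i(\Omega')$. The vectors $-2\Omega w$ and $-2\Omega'w'$ are subgradients, at $w$ and $w'$, of $\mathcal L_i$ restricted to the ball. Monotonicity of subgradients gives $(\Omega w-\Omega'w')^{\rm T}(w-w')\le0$. Hence
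$$\lambda_{\min}(\Omega)\,\|w-w'\|\le K\|\Omega-\Omega'\| .$$
Finally,
$$w'^{\rm T}(\Omega'-\Omega)w'\le h_i(\Omega')-h_i(\Omega)\le w^{\rm T}(\Omega'-\Omega)w .$$
These two displays give the formula for the gradient and its local Lipschitz continuity. ∎

**Lemma 2.** For $E\in\mathcal C$ and weights $t_i\ge0$, the function
$$\Phi(D)=\langle E,D^{-1}\rangle+\psi(D)+\sum_it_ih_i(D^{-1})$$
is convex on $\mathcal C$, has compact sublevel sets, and has a unique minimizer.

*Proof.* Each term is convex, lower semicontinuous and bounded below. The growth of $\psi$ bounds $\|D\|$ on a sublevel set. The inequality $\langle E,D^{-1}\rangle\ge\lambda_{\min}(E)/\lambda_{\min}(D)$ keeps that set away from the boundary of $\mathcal C$. The first term is strictly convex, because its second derivative in a direction $H\neq0$ is $2\operatorname{tr}(ED^{-1}HD^{-1}HD^{-1})>0$. ∎

**Lemma 3.** Let $f$ be continuously differentiable on $\mathcal C$, and suppose that $D\mapsto f(D^{-1})$ is convex. If $\nabla f$ is differentiable at $\Omega$, then for all $H\in\mathbb S$,
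$$\nabla^2f(\Omega)[H,H]\ge-2\langle\nabla f(\Omega),H\Omega^{-1}H\rangle .$$

*Proof.* Consider the curve
$$\Omega(s)=(\Omega^{-1}-s\Omega^{-1}H\Omega^{-1})^{-1}=\Omega+sH+s^2H\Omega^{-1}H+O(s^3).$$
Since $\Omega(s)^{-1}$ is affine in $s$, the function $f(\Omega(s))$ is convex near zero. Its second derivative at zero is $\nabla^2f[H,H]+2\langle\nabla f,H\Omega^{-1}H\rangle$, which is therefore nonnegative. ∎

The last lemma identifies the gamma variable. Mixtures of the functions $(1-s/y)_+^n$ are Williamson's representation of multiply monotone functions [24]. We construct the mixture that we need explicitly.

**Lemma 4.** Let $\alpha>0$. Let $c,\ell,x_1,\dots,x_N$ be real random variables with $c\ge0$, $\ell\ge0$ and $0\le x_j\le\ell$, and with $c=\alpha$ whenever $\ell=0$. Define
$$Z_t=e^{t(\alpha-c)}(1-t\ell)_+^n\prod_{j=1}^N(1-tx_j).$$
Suppose that $\mathbb EZ_t=1$ for every $t\ge0$. Then, on an extension of the probability space, there is a variable $Y$ with the law in Definition 4 such that
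$$Z_t=\mathbb E[R_{t\alpha}(Y)\mid c,\ell,x_1,\dots,x_N]\qquad\text{for all }t\ge0.\tag{4}$$

*Proof.* We construct $Y$ conditionally on $(c,\ell,x_1,\dots,x_N)$. If $\ell=0$, then $Z_t=1$. In this case we draw $Y$ from the gamma law, and (4) holds.

Suppose that $\ell>0$. Let $\tau$ be the sum of a Poisson variable with mean $c/\ell$ and Bernoulli variables with means $x_j/\ell$, all independent. Their generating functions give, for $t\ell<1$,
$$\mathbb E(1-t\ell)^\tau=e^{-tc}\prod_j(1-tx_j).$$

Given $\tau$, let $X\sim\mathrm{Beta}(n+1,\tau)$ if $\tau\ge1$, and let $X=1$ if $\tau=0$. For $\tau\ge1$ and $0\le u<1$,
$$\mathbb E[(1-u/X)_+^n\mid\tau]=\frac{\int_u^1(x-u)^n(1-x)^{\tau-1}dx}{\int_0^1x^n(1-x)^{\tau-1}dx}=(1-u)^{n+\tau}.$$
The two outer expressions also agree when $\tau=0$. For $u\ge1$, the left side is zero. Taking $u=t\ell$ and $Y=\alpha X/\ell$ proves (4).

It remains to find the unconditional law of $Y$. Taking expectations in (4) gives
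$$\mathbb E(1-s/Y)_+^n=e^{-s}\qquad\text{for all }s\ge0 .$$
Multiply by $s^{j-1}$, for an integer $j\ge1$, and integrate over $s$. By Tonelli's theorem,
$$\mathbb E[Y^j]\,\frac{(j-1)!\,n!}{(n+j)!}=(j-1)! .$$
Thus $\mathbb EY^j=(n+j)!/n!$. These are the moments of the gamma law in Definition 4. That law is determined by its moments, since its moment generating function is finite near zero. ∎

## Appendix C: Proofs of the Results in the Main Text

### C.1 Proof of Proposition 1

The conjugate $\mathcal L_i^*$ is $(1/L)$-strongly convex, and $\eta<1/L$. Hence $\mathcal L_i^*-\frac\eta2\|\cdot\|^2$ is closed and strongly convex, and its conjugate $\widetilde{\mathcal L}_i$ is finite and convex. Conjugation turns infimal convolution into addition, so
$$\mathcal L_i(w)=\min_c\Big\{\widetilde{\mathcal L}_i(c)+\frac1{2\eta}\|w-c\|^2\Big\}.$$
By the gradient formula for Moreau envelopes, the minimizer is $c=w-\eta\nabla\mathcal L_i(w)$. This proves part 1.

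For part 2, insert the definition of $\mathcal L_i^K$ into Algorithm 2. The objective becomes
$$\sum_i\widetilde{\mathcal L}_i(c_i)+\frac1{2\eta}\big\|[W,V]-[C,G]\big\|_F^2+\lambda'\|[W,V]\|_{(b)},\qquad\|c_i\|\le K .$$
Fix $C$, and let $s_j^2$ be the eigenvalues of $\Sigma=\Pi(CC^{\rm T})+E$. The minimization over $[W,V]$ is blockwise singular value soft-thresholding at level $\eta\lambda'$. Its solution is $(I-\eta\lambda'\Sigma^{-1/2})_+[C,G]$. Its value is $\sum_j\varphi(s_j)$, where
$$\varphi(s)=\begin{cases}s^2/(2\eta),&s\le\eta\lambda',\\ \lambda's-\eta\lambda'^2/2,&s>\eta\lambda'.\end{cases}$$

Now compute $g([C,G])$ for the stated $\psi$, in a blockwise eigenbasis of $\Sigma$. Since $(D^{-1})_{jj}\ge1/D_{jj}$, a diagonal $D$ is optimal. Its entries are $\max\{2s_j/\lambda',2\eta\}$, and its value is again $\sum_j\varphi(s_j)$. The two problems in $C$ therefore coincide, and $I-2\eta D^{-1}$ is the thresholding matrix. The formula for $\hat c_i$ is the gradient formula for the Moreau envelope $\mathcal L_i^K$. ∎

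### C.2 Proof of Theorem 1

In Steps 1–3, we assume that $\psi$ is finite with a Lipschitz gradient on $\mathbb S$. Step 4 removes this assumption. Put
$$\phi(\Omega)=\psi(\Omega^{-1})+\sum_{i\notin J}h_i(\Omega),\qquad h=\sum_{i\in J}h_i,\qquad S=-\nabla\phi,\qquad U=\nabla h .$$
By Lemma 1, the maps $S$ and $U$ are locally Lipschitz, $U\succeq0$, and $\operatorname{tr}U\le kK^2$.

**Step 1: a family of weighted problems.** For $t\ge0$, let $\Omega_t(E)$ minimize
$$\langle E,\Omega\rangle+\phi(\Omega)+th(\Omega),$$
and let $P_t$ be its law. By Lemma 2, the minimizer exists and is unique for every $E\in\mathcal C$. We have $P_0=P$ and $P_1=Q$.

Inversion is a diffeomorphism of $\mathcal C$, and the objective is convex in $\Omega^{-1}$. Hence every critical point is the minimizer, and
$$\Omega=\Omega_t(E)\iff E=S(\Omega)-tU(\Omega).$$
Thus $S-tU$ maps the open set $\mathcal O_t=\{\Omega:S(\Omega)-tU(\Omega)\succ0\}$ bijectively onto $\mathcal C$. Since $U\succeq0$, we have $\mathcal O_t\subseteq\mathcal O_0$.

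Let $\mathsf A=\nabla^2\phi$ and $\mathsf B=-\nabla^2h$. These symmetric operators on $\mathbb S$ exist almost everywhere. By Property 2, $P_t$ has density
$$p(S-tU)\,|\det(\mathsf A-t\mathsf B)|\,\mathbf 1_{\mathcal O_t}.\tag{5}$$

**Step 2: the roots of the Jacobian.** Fix $\Omega\in\mathcal O_0$ at which $\mathsf A$ and $\mathsf B$ exist. Let $\ell=\ell_1\ge\dots\ge\ell_d\ge0$ be the eigenvalues of $S^{-1/2}US^{-1/2}$. Then $U\preceq\ell S$, and $\Omega\in\mathcal O_t$ if and only if $t\ell<1$.

Lemma 3 applies to both $\phi$ and $h$, and $h$ is concave. Therefore
$$\mathsf A[H,H]\ge2\langle S,H\Omega^{-1}H\rangle,\qquad0\le\mathsf B[H,H]\le2\langle U,H\Omega^{-1}H\rangle .$$
For $H\neq0$, the matrix $H\Omega^{-1}H$ is positive semidefinite and nonzero. It follows that
$$\mathsf A\succ0,\qquad0\preceq\mathsf B\preceq\ell\,\mathsf A .$$
Thus the eigenvalues $\mu_j$ of $\mathsf A^{-1/2}\mathsf B\mathsf A^{-1/2}$ lie in $[0,\ell]$.

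**Step 3: the likelihood ratio.** By Step 2, the density of $P_0$ is positive almost everywhere on $\mathcal O_0$. Hence $P_t\ll P_0$. Equations (1) and (5) give
$$\frac{dP_t}{dP_0}=\exp\Big(\frac{t\operatorname{tr}U}{2\sigma^2}\Big)\,(1-t\ell)_+^n\prod_{j=2}^d(1-t\ell_j)^n\prod_j(1-t\mu_j).$$

This has the form required by Lemma 4, with $\alpha=ka$ and $c=\alpha-\operatorname{tr}U/(2\sigma^2)\ge0$. The list $(x_j)$ consists of the $\mu_j$ and of $n$ copies of each of $\ell_2,\dots,\ell_d$. If $\ell=0$, then $U=0$ and $c=\alpha$. The ratio has mean one for every $t\ge0$, because $P_t$ is a probability measure.

By Lemma 4 at $t=1$, the ratio $dQ/dP$ is a conditional expectation of $R_{ka}(Y)$. Apply Jensen's inequality to the convex functions $(z-\gamma)_+$ and $(1-\gamma z)_+$. By Property 1, $(P,Q)$ is dominated by $\mathcal G_{n,ka}$.

**Step 4: general penalties.** Let
$$\psi_j(D)=\min_{D'\in\mathbb S}\{\psi(D')+j\|D-D'\|_F^2\},\qquad j\ge1.$$
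These Moreau envelopes satisfy Definition 1, have Lipschitz gradients, and increase pointwise to $\psi$.

Fix $E$ and $t\in\{0,1\}$. Let $\Phi_j\uparrow\Phi$ be the corresponding objectives in Lemma 2, and let $D_j$ minimize $\Phi_j$. All the $D_j$ lie in the compact set $\{\Phi_1\le\min\Phi\}$. For $j\ge i$,
$$\Phi_i(D_j)\le\Phi_j(D_j)\le\min\Phi .$$
Every limit point $D_\infty$ therefore satisfies $\Phi_i(D_\infty)\le\min\Phi$ for all $i$, so it is the unique minimizer of $\Phi$.

Thus the minimizers converge for every $E$, and their laws converge weakly. Domination passes to the limit by Property 1.

**Step 5: the other tasks' models.** For $i\notin J$, the model $\hat w_i$ is the same continuous function of $\widehat\Omega$ with and without the tasks in $J$. For Algorithm 2, this follows from Proposition 1. Property 1 completes the proof. ∎

### C.3 Proof of Theorem 2

Take $\psi(D)=\lambda^2\operatorname{tr}(D)/4$ on $D\succeq0$. For $\Sigma\in\mathcal C$, the minimizer of $\langle\Sigma,D^{-1}\rangle+\psi(D)$ is $D=2\Sigma^{1/2}/\lambda$.

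**Part 1.** Let $\mathcal L_i$ be zero at the $i$-th column of $W$ and infinite elsewhere. Then $\widehat\Omega=(\lambda/2)\Sigma^{-1/2}$, where $\Sigma=\Pi(WW^{\rm T})+E$. So $\Sigma$ is a function of $\widehat\Omega$, and Theorem 1 gives the domination.

Suppose that the $k$ columns equal $Ke_1$. After subtracting the contribution of the other columns, we observe $\Sigma=E$ or $\Sigma=E+kK^2e_1e_1^{\rm T}$. Consider the statistic
$$\theta(\Sigma)=\frac1{2\sigma^2(\Sigma^{-1})_{11}} .$$
By Property 3, $\theta(E)\sim\chi^2_{2n+2}/2$, which is the law of $Y$. The quantity $1/(\Sigma^{-1})_{11}$ is a Schur complement, so it increases by $kK^2$ when $\Sigma_{11}$ does. Hence $\theta(E+kK^2e_1e_1^{\rm T})=\theta(E)+ka$. Property 1 gives the reverse inequalities.

**Part 2.** Let $0<\kappa\le K$. For the loss $\kappa^{-1}\|w-v\|^2$ with $\|v\|\le K$, we have
$$w(\Omega)=(I+\kappa\Omega)^{-1}v,\qquad h(D^{-1})=v^{\rm T}(D+\kappa I)^{-1}v .$$
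Give the first $k$ tasks $v=Ke_1$, and give the last task $v=\kappa e_1$.

As $\kappa\to0$, the convex objective in $D$ converges locally uniformly to $\langle\Sigma,D^{-1}\rangle+\psi(D)$. Here $\Sigma=E$ without the first $k$ tasks and $\Sigma=E+kK^2e_1e_1^{\rm T}$ with them. The limit has a unique minimizer in $\mathcal C$, so $\widehat\Omega\to(\lambda/2)\Sigma^{-1/2}$.

From its own model $\hat w$, the last task can compute
$$z=\kappa^{-2}(\kappa e_1-\hat w)=\widehat\Omega(I+\kappa\widehat\Omega)^{-1}e_1\longrightarrow\frac\lambda2\Sigma^{-1/2}e_1 .$$
Therefore $\lambda^2/(8\sigma^2\|z\|^2)\to\theta(\Sigma)$. By Property 1, the lower limit of each divergence is at least that of $\mathcal G_{n,ka}$. Theorem 1 gives the matching upper bound. ∎

### C.4 Proof of Corollary 1

Let $Q$ and $Q'$ be the laws of $\widehat\Omega$ under two versions of task $i$, and let $P$ be its law without that task. It suffices to compare $Q$ with $Q'$.

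**Part 1.** Put $\xi=\sqrt{n\Lambda}$ and $u=\epsilon/(2a)=4\sqrt{\Lambda/n}$. Since $\Lambda>1$ and $n\ge16\Lambda$,
$$u\le1,\quad nu=4\xi,\quad a\le\xi/8,\quad1+\Lambda\le\xi/2,\quad\sqrt{2(n+1)\Lambda}\le3\xi/2 .$$
For $y>a$,
$$a\Big(1-\frac n{y-a}\Big)\le\log R_a(y)\le a\Big(1-\frac ny\Big).$$

If $R_a(y)>e^{\epsilon/2}$, the upper bound gives $y>n+nu=n+4\xi$. By Property 4,
$$\mathbb E(R_a(Y)-e^{\epsilon/2})_+\le\mathbb P(Y+a>n+4\xi)\le e^{-\Lambda}.$$
If $R_a(y)<e^{-\epsilon/2}$, then $y-a<n/(1+u)\le n-2\xi$. Again by Property 4,
$$\mathbb E(1-e^{\epsilon/2}R_a(Y))_+\le\mathbb P(Y<n-15\xi/8)\le e^{-\Lambda}.$$

We have $e^{-\Lambda}=\delta/3$. Two applications of Theorem 1 now give
$$Q(\mathcal A)\le e^{\epsilon/2}P(\mathcal A)+\frac\delta3\le e^\epsilon Q'(\mathcal A)+(1+e^{\epsilon/2})\frac\delta3\le e^\epsilon Q'(\mathcal A)+\delta .$$

**Part 2.** Since $R_a\le e^a$, Theorem 1 with $\gamma=e^a$ shows that adding one task multiplies any probability by at most $e^a$. Let $Q''$ be the law of $\widehat\Omega$ when both versions of task $i$ take part. Then $Q\ge e^{-a}Q''$ and $Q'\ge e^{-a}Q''$. The total variation distance between $Q$ and $Q'$ is therefore at most $1-e^{-a}$.

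For the converse, a task with zero loss has $h_i=0$ and acts as an absent task. When $n=0$, the interval $(0,a)$ has probability $1-e^{-a}$ under $Y$ and probability zero under $Y+a$. Part 2 of Theorem 2 then forces $\delta\ge1-e^{-a}$ for every $\epsilon$.

**Part 3.** Condition on which of the other tasks are included. The law of $\widehat\Omega$ is $(1-q)P+qQ$ for one version of task $i$ and $(1-q)P+qQ'$ for the other. Both measures lie between $(1-q)P$ and $(1-q+qe^a)P$. Their ratio is thus at most $1+qe^a/(1-q)$. Averaging over the inclusion of the other tasks preserves this bound. ∎

### C.5 Proof of Theorem 3

By Property 4 and a union bound over the blocks, $\|E\|\le\rho$ with probability at least $1-\beta$. We work on this event.

**Convex losses.** Every $W$ satisfies
$$\|W\|_{(b)}\le\|[W,G]\|_{(b)}\le\|W\|_{(b)}+\|G\|_{(b)} .$$
Moreover $\|G\|_{(b)}=\operatorname{tr}E^{1/2}\le d\sqrt\rho$. The optimality of $\widehat W$ gives the bound.

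**Smooth convex losses.** Compare $(\widehat W,\widehat V)$ with $(W,0)$ in Step 2 of Algorithm 2. By Proposition 1, $\mathcal L_i^K(\hat w_i)\ge\mathcal L_i(\hat w_i)$ and $\mathcal L_i^K(w_i)=\mathcal L_i(w_i)$. Also, $\|\widehat V-G\|_F^2-\|G\|_F^2\ge-2\langle G,\widehat V\rangle$. Since $1/\eta=2L$, we obtain
$$\sum_i\mathcal L_i(\hat w_i)+\lambda'\|[\widehat W,\widehat V]\|_{(b)}-2L\langle G,\widehat V\rangle\le\sum_i\mathcal L_i(w_i)+\lambda'\|W\|_{(b)}.\tag{6}$$

Choose a matrix $\Gamma$ whose row blocks have spectral norm at most one and which satisfies $\langle\Gamma,\widehat W\rangle=\|\widehat W\|_{(b)}$. Each row block of $[\lambda\Gamma,2LG]$ has squared spectral norm at most $\lambda^2+4L^2\rho=\lambda'^2$. Duality between the trace norm and the spectral norm gives
$$\lambda\|\widehat W\|_{(b)}+2L\langle G,\widehat V\rangle\le\lambda'\|[\widehat W,\widehat V]\|_{(b)} .$$
Substituting into (6) yields $F(\widehat W)\le F(W)+(\lambda'-\lambda)\|W\|_{(b)}$. Finally, $\lambda'-\lambda=4L^2\rho/(\lambda'+\lambda)\le2L^2\rho/\lambda$. ∎

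### C.6 Proof of Proposition 2

**Part 1.** Without convexity, each $h_i$ is still concave, continuous and bounded below. The compactness argument of Lemma 2 shows that (2) has a minimizer. The optimal value is a finite concave function of $E$, and every minimizer is a supergradient of it. The minimizer is therefore unique for Lebesgue-almost every $E$.

We show that $Q\le e^aP$ when one task is added, using the notation $\phi,h,\Omega_t$ of Appendix C.2. Suppose first that its loss $\mathcal L$ is finite only at the points $v_1,\dots,v_N$ of the ball. With $U_j=\Pi(v_jv_j^{\rm T})$,
$$h(\Omega)=\min_j\{\mathcal L(v_j)+\langle U_j,\Omega\rangle\}.$$
Partition $\mathcal C$ into Borel sets $\mathcal A_j$ according to the first index that attains this minimum.

If $\Omega_1(E)\in\mathcal A_j$, then $\Omega_1(E)$ also minimizes $\langle E+U_j,\cdot\rangle+\phi+\mathcal L(v_j)$. Indeed, this function lies above the original objective and agrees with it at $\Omega_1(E)$. When $n=0$, the density of $E+U_j$ is at most $e^a$ times that of $E$, by (1). Hence
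$$Q(\mathcal A)\le\sum_j\mathbb P\big(\Omega_0(E+U_j)\in\mathcal A\cap\mathcal A_j\big)\le e^a\sum_jP(\mathcal A\cap\mathcal A_j)=e^aP(\mathcal A).$$

For a general loss, choose a countable dense subset of its graph over the ball, and restrict the loss to the first $N$ points. The resulting functions $h^{(N)}$ decrease pointwise to $h$. The corresponding minimizers therefore form a minimizing sequence for the original objective. By compactness and lower semicontinuity, they converge almost surely to its unique minimizer. Property 1 gives $Q\le e^aP$.

Adding $k$ tasks one at a time gives $0\le dQ/dP\le e^{ka}$. Among variables in this interval with mean one, the two-point variable $R_{ka}(Y)\in\{0,e^{ka}\}$ maximizes the expectation of every convex function. Domination follows from Property 1.

**Part 2.** Let $d=m=1$ and $g=\lambda\|\cdot\|_{(1)}$. For $y_0>0$, set $E_0=2\sigma^2y_0$ and define
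$$\mathcal L(K)=0,\qquad\mathcal L(0)=\lambda\big(\sqrt{E_0+K^2}-\sqrt{E_0}\big),$$
with $\mathcal L=\infty$ elsewhere. Algorithm 1 selects $\hat w=K$ if $E>E_0$ and $\hat w=0$ if $E<E_0$.

With the task present, $\lambda^2/(4\widehat\Omega^2)=E+\hat w^2$ never lies in $(E_0,E_0+K^2)$. Without the task, it equals $E$. Thus, for every $\gamma$,
$$\mathrm{HS}_\gamma(P\|Q)\ge\mathbb P(y_0<Y<y_0+a).$$
The corresponding divergence of $\mathcal G_{n,a}$ tends to $\mathbb P(Y\le a)$ as $\gamma\to\infty$. For $n\ge1$, the gamma density is zero at $0$ and positive at $a$. Hence $\mathbb P(y_0<Y<y_0+a)>\mathbb P(Y\le a)$ for small $y_0$, and domination fails. ∎
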